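# Dual Principal Component Pursuit Beyond the Square Law: Exponentially Many Outliers and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) estimates the normal of a hyperplane in $\mathbb R^D$ by minimizing an $\ell_1$ objective on the sphere. Zhu et al. (2018) proved that $N$ inliers withstand on the order of $N^2$ independent uniform outliers. For every fixed $D\ge3$, we determine how much the most favorable outliers can improve this guarantee. If the normal is drawn from the whole sphere, the exponent $2$ rises to $2+2/(D-2)$ and no further. If it is drawn from a cap of any radius below $\pi/2$, the tolerance is $\exp(\Theta(N^{2/(D-2)}))$. In particular, one set of $M$ unit-norm outliers in general position lets DPCP recover 99% of all hyperplanes from $O((\log M)^{(D-2)/2})$ inliers each. The matching lower bound holds for every set of outliers: on any cap, the Riemannian gradient of the outlier term has root mean square at least $c(\log M)^{(D-2)/2}$. Its proof combines an energy estimate for the wave equation with a determinant bound for moment matrices.

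## 1 Introduction

Robust subspace recovery asks for the subspace containing an unknown part of a data set. We study the hyperplane case. The data are $N$ unit-norm inliers, the columns of $\mathcal X$, lying in $n^\perp\subset\mathbb R^D$, and $M$ unit-norm outliers $o_j$, the columns of $\mathcal O$. Without knowing the labels, DPCP solves
$$\min_{\|b\|_2=1}\ f(b):=\|\mathcal X^\top b\|_1+\|\mathcal O^\top b\|_1 .\tag{1}$$
It *succeeds* if $\pm n$ are the only global minimizers.

When inliers and outliers are independent and uniform on their respective spheres, Theorem 2 of Zhu et al. (2018) implies
$$\mathbb P[\text{DPCP fails with }N\text{ inliers}]\le 6e^{-N/R}\quad\text{for all }N\ge1,\tag{2}$$
with $R=O(\sqrt M)$ for fixed $D$. We call this the square law. Their deterministic analysis rewards evenly spread outliers, and independent samples are not the most even. We therefore ask how small $R$ can be under any model of outliers that is independent of the hyperplane.

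Hyperplanes are the right setting for this question. In codimension at least two, any number of coinciding outliers leaves the minimum of (1) at zero, so every minimizer is a normal vector.

### 1.1 Related Work

**Robust subspace recovery.** Lerman and Maunu (2018) survey the field, in which most guarantees allow $M=O(N)$ in fixed dimension. Lerman and Zhang (2014) showed that least absolute deviations asymptotically tolerates any fixed proportion of uniform outliers. Recent results include global convergence of reweighted least squares (Lerman et al., 2025) and a sharp transition for Tyler's estimator (Lerman and Zhang, 2026).

**DPCP.** Problem (1) was analyzed by Tsakiris and Vidal (2018). Zhu et al. (2018) obtained the square law from a deterministic condition that we recall in Section 2.5. Later work treats noise (Ding et al., 2019), several normals at once (Ding et al., 2021) and unknown codimension (Giampouras et al., 2022). We know of no tolerance beyond quadratic in this literature.

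**Zonotopes and shallow networks.** The outlier term in (1) is the support function of a zonotope with equal edges. The optimal rate for approximating the whole ball by zonotopes is known (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Siegel also treats derivatives, allowing unequal edges. On bounded domains, ReLU networks with free real coefficients approximate very smooth functions at nearly the one-dimensional rate (Siegel and Xu, 2022). Our construction exploits the same phenomenon. However, all our coefficients equal one, and we must also control the objective outside the region of approximation.

**Discrepancy.** The discrepancy of half-spaces and spherical caps is polynomial (Beck, 1984; Matoušek, 1995), although in the plane its $L^1$ average can be polylogarithmic (Beck and Chen, 1993). For rectangles, restricting the rotations to an interval leaves it polynomial (Bilyk and Mastrianni, 2023). Our logarithmic exponent equals that of Roth (1954) for axis-parallel boxes in dimension $D-1$, but the proof is different.

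### 1.2 Main Contribution and Outline

- *An example.* We construct $M$ outliers for which about $(\log M)^{(D-2)/2}$ inliers suffice when the normal is drawn from a given cap. The cap may be arbitrarily close to a hemisphere (Theorem 1).
- *A lower bound.* No set of outliers does better in mean square on any cap, however small (Theorem 2).
- *Optimal guarantees.* We deduce the optimal order of $R$ in (2) (Theorem 3 and Table 1). The whole-sphere case adapts known discrepancy arguments and is included for contrast.

**Table 1.** The scale $R$ in (2), and the number of outliers tolerated when $N\asymp R$.

| Outliers | Normal drawn from | $R$ | Tolerated $M$ | $D=4$ |
|---|---|---|---|---|
| independent uniform (Zhu et al.) | any set | $O(\sqrt M)$ | $N^2$ | $N^2$ |
| best possible | the sphere | $\Theta(M^{(D-2)/(2D-2)})$ | $N^{2+2/(D-2)}$ | $N^3$ |
| best possible | a cap | $\Theta((\log M)^{(D-2)/2})$ | $\exp(\Theta(N^{2/(D-2)}))$ | $e^{\Theta(N)}$ |

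Section 2 states and discusses the results. Section 3 and Appendix A prove them.

### 1.3 Notation

Let $D\ge3$ and $d=D-1$. Write $\mathbb S$ for the unit sphere of $\mathbb R^D$ and $\sigma$ for its uniform probability measure. For $0<\epsilon<1$, let $\Omega_\epsilon=\{n\in\mathbb S:n_D\ge\epsilon\}$. The angle between lines, $\angle(x,y)=\arccos|x^\top y|$, obeys the triangle inequality. For $y\in\mathbb S$, put
$$c_D=\int|x^\top y|\,d\sigma(x),\qquad m_k=\int(x^\top y)^{2k}d\sigma(x)=\prod_{i=0}^{k-1}\frac{2i+1}{2i+D}\asymp k^{-d/2}.$$
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $D$ and $\epsilon$. Unless stated otherwise, $M$ is sufficiently large in terms of these two parameters.

## 2 Outlier Tolerance of Dual Principal Component Pursuit

### 2.1 Geometry of Recovery

Define
$$F(b)=\|\mathcal O^\top b\|_1,\qquad g(b)=(I-bb^\top)\,\mathcal O\operatorname{sign}(\mathcal O^\top b).$$
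If $n$ is orthogonal to no outlier, then $g(n)$ is the Riemannian gradient of $F$ at $n$. For such an $n$ to be a critical point of (1), we need $g(n)+\mathcal Xw=0$ for some $w\in[-1,1]^N$. This forces $\|g(n)\|\le N$.

For a sufficient condition, let
$$\Lambda(n)=\sup_{b\in\mathbb S\setminus\{\pm n\}}\frac{(F(n)-F(b))_+}{\angle(n,b)},\qquad c_{\mathcal X,\min}=\frac1N\min_{s\in n^\perp\cap\mathbb S}\|\mathcal X^\top s\|_1 .$$
If $\theta=\angle(n,b)$, then $f(b)-f(n)\ge Nc_{\mathcal X,\min}\sin\theta-\Lambda(n)\theta$. Since $\sin\theta\ge2\theta/\pi$, we have shown the following.

**Lemma 1.** *DPCP succeeds if $Nc_{\mathcal X,\min}>\frac\pi2\Lambda(n)$. If $n$ is orthogonal to no outlier and $N<\|g(n)\|$, then DPCP fails for every choice of $N$ inliers.*

### 2.2 Normals in a Spherical Cap

**Theorem 1.** *There are $M$ unit-norm outliers in general position such that, for $n$ uniform on $\Omega_\epsilon$ and every $t\ge0$,*
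$$\mathbb P\big[\Lambda(n)>C(1+t)(\log M)^{(D-2)/2}\big]\le e^{-t^2}.$$
*Moreover, $\Lambda(n)\le C(\log M)^{(D-1)/2}$ for every $n\in\Omega_\epsilon$.*

The construction, given in Section 3.1, places almost all outliers near $L=O((\log M)^{D-2})$ meridians. Each hyperplane with normal in the cap crosses each meridian transversally. A meridian's contribution to $F$ is therefore analytic in its direction, and $L$ directions reproduce the average over all directions to accuracy $M^{-2}$. Discretizing a meridian changes the gradient by only $O(1)$, and $L$ independent errors add up to $O(\sqrt L)$. Transversality fails for $b$ near the equator, where competing minima could appear. We remove them by raising $F$ in that band.

**Theorem 2.** *Every set of $M$ unit-norm outliers satisfies*
$$\int_{\Omega_\epsilon}\|g(n)\|^2\,d\sigma(n)\ge c(\log M)^{D-2}.$$

The proof, in Section 3.2, shows that the main feature of the construction is forced. A small gradient makes the outliers in a typical thin slab fall into few clusters, because each cluster contributes a constant to the integral. But fewer than $c(\log M)^{D-2}$ clusters cannot have the moments that a small gradient requires.

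### 2.3 Unrestricted Normals

On the whole sphere the answer is polynomial. Let $\gamma=\frac{D-2}{2D-2}$.

**Proposition 1.** *Let $M\ge1$.*

*(i) Every set of $M$ unit-norm outliers satisfies $\int_{\mathbb S}\|g\|^2d\sigma\ge cM^{2\gamma}$.*

*(ii) Some such set in general position satisfies $\|\mathcal O\operatorname{sign}(\mathcal O^\top b)-Mc_Db\|\le CM^\gamma$ for all $b\in\mathbb S$. Consequently $\|g\|$, $|F-Mc_D|$ and $\Lambda$ are at most $CM^\gamma$ on $\mathbb S$.*

Appendix A proves (i) by the method of Bilyk and Brauchart (2025) and (ii) by that of Matoušek (1995).

### 2.4 Probability Analysis

An *outlier model* is any probability distribution on $\mathbb S^M$. Given $\Omega\subset\mathbb S$, draw $n$ uniformly from $\Omega$, independently of the outliers. Then draw the inliers independently and uniformly from $n^\perp\cap\mathbb S$. Let $R^*(M,\Omega)$ be the infimum of all $R$ for which some outlier model satisfies (2).

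**Theorem 3.** *For every $0<\epsilon<1$,*
$$R^*(M,\Omega_\epsilon)\asymp(\log M)^{(D-2)/2},\qquad\text{whereas}\qquad R^*(M,\mathbb S)\asymp M^{\gamma}.$$
*The lower bounds persist if the inliers are chosen with knowledge of the outliers, and if $6e^{-N/R}$ is weakened to $(R/N)^3$.*

A random rotation removes the need to know the cap.

**Corollary 1.** *Fix $0<\delta<1$. For all large $M$ there is a rotation-invariant model of $M$ outliers in general position with the following property. For every fixed hyperplane, DPCP succeeds with probability at least $1-\delta$ from $N$ independent uniform inliers, provided that*
$$M\le\exp\big(c(D,\delta)\,N^{2/(D-2)}\big).$$

Both statements are proved in Section 3.3. In Corollary 1 each outlier is uniform on the sphere, as in the model of Zhu et al. Only their independence has been dropped.

### 2.5 Comparison with Existing Results

In our notation, the condition in Theorem 1 of Zhu et al. (2018) reads
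$$\Big(\max_{\mathbb S}\|g\|+D\Big)^2+\Big(\max_{\mathbb S}F-\min_{\mathbb S}F\Big)^2<(Nc_{\mathcal X,\min})^2.\tag{3}$$
By Proposition 1, the largest $M$ for which some data set satisfies (3) has order $N^{2+2/(D-2)}$. No improved condition can exceed this order while covering all hyperplanes for one set of outliers. Yet Theorem 1 shows that, for 99% of hyperplanes, (3) can demand a power of $M$ inliers where a power of $\log M$ suffices.

One may instead ask that a single set of outliers allow recovery of *every* normal in a cap, each from $N$ suitably placed inliers. Repeating an orthonormal basis of $n^\perp$ gives $Nc_{\mathcal X,\min}\ge\lfloor N/d\rfloor$. Theorems 1 and 2 then place the largest such $M$ between $\exp(cN^{2/(D-1)})$ and $\exp(CN^{2/(D-2)})$.

## 3 Proofs

### 3.1 Proof of Theorem 1

**Step 1: raising the objective near the equator.** Fix a smooth even function $\psi:\mathbb S\to[0,1]$ of $x_D$ alone, equal to $1$ for $|x_D|\le\epsilon/4$ and to $0$ for $|x_D|\ge\epsilon/2$. Every smooth even function is the cosine transform of a unique even continuous function (Schneider, 2014, Section 3.5). Thus
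$$\psi(b)=\int|x^\top b|\,\varphi(x)\,d\sigma(x),$$
and by uniqueness $\varphi$ depends only on $x_D$.

Let $T$ be the averaging operator with kernel $(x^\top y)^{2k}/m_k$. Choose $k=\lceil C_1\log M\rceil$, with $C_1$ so large that $\cos^{2k}(\epsilon/8)/m_k\le M^{-2}$. The kernel then has mass at most $M^{-2}$ at angles above $\epsilon/8$. Hence $T\psi\ge0$, and
$$T\psi(b)\ge\tfrac12\ \text{ if }|b_D|\le\tfrac\epsilon8,\qquad T\psi(b)\le M^{-2}\ \text{ if }|b_D|\ge\tfrac{3\epsilon}4.\tag{4}$$

On $\mathbb S$, the function $T\varphi$ is a polynomial in $x_D$ of degree at most $2k$, bounded by $\|\varphi\|_\infty$. Put $\tau=1/(2\|\varphi\|_\infty)$, and choose $A\in[2/3,2]$ so that $A(1+\tau T\varphi)\,d\sigma$ is a probability measure. By the Funk–Hecke formula, $T$ commutes with the cosine transform. This measure therefore has cosine transform $A(c_D+\tau T\psi)$.

Write points of $\mathbb S$ as $x_w(\phi)=(w\sin\phi,\cos\phi)$, with $w$ a unit vector of $\mathbb R^{D-1}$ and $\phi\in[0,\pi]$. Under our measure, $w$ is uniform and independent of $\phi$. The density $\rho$ of $\phi$ is a trigonometric polynomial of degree at most $2k+D-2$, bounded by $C$ on $\mathbb R$.

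**Step 2: reduction to few meridians.** Define
$$H_\beta(\alpha)=\int_0^\pi|\alpha\sin\phi+\beta\cos\phi|\,\rho(\phi)\,d\phi .$$
For $b=(b',\beta)\in\mathbb S$, the mean of $H_\beta(w^\top b')$ over $w$ equals $A(c_D+\tau T\psi(b))$. By evenness we may assume $\beta\ge0$.

Let $e_q(\beta)$ be the error of best uniform approximation of $H_\beta$ on $[-1,1]$ by polynomials of degree $q$. Since $H_\beta$ is $1$-Lipschitz, Jackson's theorem gives $e_q(\beta)\le C/q$.

Now let $\beta\ge\epsilon/8$. The expression inside the absolute value changes sign only at $\phi_0=\pi/2+\arctan(\alpha/\beta)$, so
$$H_\beta(\alpha)=\Big(\int_0^{\phi_0}-\int_{\phi_0}^\pi\Big)(\alpha\sin\phi+\beta\cos\phi)\rho(\phi)\,d\phi .$$
This formula is analytic for $|\operatorname{Im}\alpha|\le\epsilon/16$, where $|\operatorname{Im}\phi_0|\le\frac12\log3<1$. Also $|\rho(\phi)|\le Ce^{(2k+D)|\operatorname{Im}\phi|}$. Hence $|H_\beta|\le Ce^{2k}$ inside a fixed ellipse with foci $\pm1$. Bernstein's theorem on analytic functions gives $e_q(\beta)\le Ce^{2k-cq}$. Choose $q=\lceil C_2\log M\rceil$ so that this is at most $M^{-2}$.

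By Bondarenko et al. (2013), there are $L\le Cq^{D-2}$ unit vectors $w_l\in\mathbb R^{D-1}$ whose equal-weight average integrates every polynomial of degree at most $q$ exactly. Set $m=\lfloor M/L\rfloor$ and
$$G(b)=m\sum_{l=1}^LH_{\beta}(w_l^\top b'),\qquad G_0=mLAc_D .$$
Then $|G(b)/(mL)-A(c_D+\tau T\psi(b))|\le2e_q(\beta)$. For $\beta<\epsilon/8$, the gain $A\tau/2$ from (4) exceeds this error. For $\beta\ge\epsilon/8$, the error is at most $2M^{-2}$. Consequently
$$G\ge G_0-\frac CM\ \text{ on }\mathbb S,\qquad G(b)\le G_0+\frac CM\ \text{ if }|b_D|\ge\frac{3\epsilon}4.\tag{5}$$

**Step 3: discretization.** Cut $[0,\pi]$ into $m$ intervals of $\rho$-mass $1/m$. Independently for all $l$ and $j$, draw $\phi_{lj}$ from $\rho$ conditioned on the $j$th interval. Place an outlier at each $x_{w_l}(\phi_{lj})$, and let
$$Z(b)=\sum_{l,j}|x_{w_l}(\phi_{lj})^\top b|-G(b),$$
where $G$ is extended homogeneously to $\mathbb R^D$. For almost every $b$,
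$$\nabla Z(b)=\sum_{l=1}^L\Big(\sum_{j=1}^mv_l(\phi_{lj})-m\int_0^\pi v_l\rho\Big),\qquad v_l=x_{w_l}\operatorname{sign}(x_{w_l}^\top b).$$
The $L$ summands are independent and centered. Each is bounded by the sum of the oscillations of $v_l$ over the intervals. That sum is at most the total variation of $v_l$, which is $\pi+2$.

Hoeffding's inequality, applied coordinatewise, gives $\mathbb E\exp(\|\nabla Z(b)\|^2/(CL))\le2$. Fix a realization for which the $\sigma$-integral of this exponential is at most $2$. Then
$$\|\nabla Z\|_{L^p(\sigma)}\le C\sqrt{pL}\qquad(p\ge1).$$

Let $Z^*(n)$ be the supremum of $|Z(n)-Z(b)|/\angle(n,b)$ over $\angle(n,b)\ge1/M$. Since $Z$ is even, we may take $n^\top b\ge0$. As $D>\dim\mathbb S$, Morrey's inequality bounds each quotient by
$$C\Big(\frac1{\sigma(Q)}\int_Q\|\nabla Z\|^D\,d\sigma\Big)^{1/D},$$
where $Q$ is the cap with center $n$ and radius $\angle(n,b)$. The Hardy–Littlewood maximal operator is bounded on $L^{p/D}$, uniformly for $p\ge2D$. This gives the first of the two bounds
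$$\|Z^*\|_{L^p(\sigma)}\le C\sqrt{pL}\quad(p\ge1),\qquad \sup Z^*\le C\sqrt{L\log M}.\tag{6}$$
The second follows from Hölder's inequality with $p=\log M$, because $\sigma(Q)\ge cM^{-d}$.

**Step 4: bounding $\Lambda$.** Take the remaining $M-mL<L$ outliers from Proposition 1(ii). Their contribution to $F$ is $C\sqrt L$-Lipschitz on $\mathbb S$. Then move every outlier by at most $M^{-2}$ to obtain general position. This changes $F$ by at most $1/M$.

Fix $n\in\Omega_\epsilon$ and put $K=Z^*(n)+C\sqrt L$, with $C$ large. By (5),
$$F(n)-F(b)\le K\angle(n,b)\ \text{ if }\angle(n,b)\ge\tfrac1M,\qquad F(b)-F(n)\le\tfrac KM\ \text{ if }\angle(n,b)=\tfrac1M .$$
For smaller angles, take a unit vector $s\perp n$ and let
$$y(\theta)=F(n\cos\theta+s\sin\theta)+M\theta^2/2 .$$
This function is convex, since $|a\cos(\theta-\theta_0)|+\theta^2/2$ is convex whenever $|a|\le1$. For $0<\theta<1/M$, it follows that
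$$\frac{y(0)-y(\theta)}\theta\le\frac{y(-1/M)-y(0)}{1/M}\le K+\frac12 .$$
Thus $\Lambda(n)\le K+1$. Both assertions now follow from (6), using Markov's inequality with $p=(1+t)^2$ for the first. ∎

### 3.2 Proof of Theorem 2

Write $\mathcal E^2=\int_{\Omega_\epsilon}\|g\|^2d\sigma$. Define $\lambda$ so that $\lambda c_D$ is the mean of $2F$ over $\Omega_\epsilon$. The mean of $|o^\top b|$ over the cap is bounded below uniformly in $o\in\mathbb S$, so $\lambda\asymp M$. Introduce the even measures
$$\mu=\sum_{j=1}^M(\delta_{o_j}+\delta_{-o_j}),\qquad\nu=\mu-\lambda\sigma .$$

Fix $0<r\le1/10$ so that the ball $B(e_D,4r)\subset\mathbb R^D$ lies in the cone over $\Omega_\epsilon$. Put $B=B(e_D,r)$, $J=(-2r,2r)$ and $h=M^{-3/4}$. Let $Y(b,a)$ be the multiset of points $x=\pm o_j$ with $a<x^\top b<a+h$. Let $\kappa(b,a)$ be the largest number of points of $Y(b,a)$ whose pairwise angles exceed $M^{-1/50}$. In this subsection, $\mathbb E$ averages over $(b,a)\in B\times(-r,r)$.

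The theorem is immediate from two lemmas.

**Lemma 2.** *We have $\mathbb E\kappa\le C\mathcal E^2$.*

**Lemma 3.** *If $\mathcal E\le M^{1/8}$, then $\mathbb E\kappa\ge c(\log M)^{D-2}$.*

Both rest on one estimate. For a homogeneous polynomial $p$ of even degree $t\ge2$, define
$$S_p(b,a)=\int p(x)\operatorname{sign}(a-x^\top b)\,d\nu(x).$$
Write $S_p=P_p+\Delta_p$, where $P_p(b,\cdot)$ is the orthogonal projection of $S_p(b,\cdot)$ in $L^2(J)$ onto polynomials of degree at most $t-2$.

**Lemma 4.** *There is a positive measure $\omega$ on $\mathbb S$, of mass at most $C\mathcal E^2$, such that every such $p$, of any degree, satisfies*
$$\int_B\int_J\Delta_p(b,a)^2\,da\,db\le\int p^2\,d\omega .$$

The uncontrolled polynomial $P_p$ reflects the moment conditions for the Radon transform. These conditions, and the plane-wave representation used below, are classical (Helgason, 1999).

#### 3.2.1 Proof of Lemma 4

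The function $u(b)=\int|x^\top b|\,d\nu=2F(b)-\lambda c_D\|b\|$ is homogeneous of degree one. On $\Omega_\epsilon$ it has mean zero and Riemannian gradient $2g$. Poincaré's inequality gives $\int_{\Omega_\epsilon}u^2d\sigma\le C\mathcal E^2$.

Multiply $u$ by a smooth cutoff that equals one on $B(e_D,3r)$ and is supported in $B(e_D,4r)$. The product $v$ satisfies $\|\nabla v\|_{L^2(\mathbb R^D)}\le C\mathcal E$. With $\hat v$ its unitary Fourier transform, let $\omega$ be the image of $4r\|\xi\|^2|\hat v(\xi)|^2d\xi$ under $\xi\mapsto\xi/\|\xi\|$. Its mass is at most $C\mathcal E^2$.

Define $U_p$ and $V_p$, also for $p\equiv1$, by
$$U_p(b,a)=\int p(x)\,|a-x^\top b|\,d\nu(x),\qquad\hat V_p(\xi,a)=p\Big(\frac{\xi}{\|\xi\|}\Big)\cos(a\|\xi\|)\,\hat v(\xi).$$
The wave propagator, with multiplier $\cos(a\|\xi\|)$, is convolution with a distribution supported in the ball of radius $|a|$. For unit $x$, d'Alembert's formula shows that it maps $|x^\top b|$ to $\frac12(|x^\top b-a|+|x^\top b+a|)$. Since $\nu$ is even, it maps $u$ to $U_1(\cdot,a)$. It also maps $v$ to $V_1(\cdot,a)$. As $u=v$ on $B(e_D,3r)$, we obtain $U_1=V_1$ on $B\times J$.

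Because $t$ is even, we have, as distributions,
$$\partial_a^tU_p=p(\nabla_b)U_1,\qquad\partial_a^tV_p=p(\nabla_b)V_1 .$$
Also $\partial_aU_p=S_p$. Hence, for almost every $b\in B$, the function $S_p-\partial_aV_p$ is a polynomial on $J$ of degree at most $t-2$. The definition of $\Delta_p$ and Plancherel's theorem give
$$\int_B\int_J\Delta_p^2\le\int_J\int_{\mathbb R^D}|\partial_aV_p|^2\le\int p^2d\omega .\qquad∎$$

#### 3.2.2 Proof of Lemma 2

Let $t=2\lceil M^{1/20}\rceil$ and $s=t^{-1/2}$. For $z\in\mathbb S$, let $p_z(x)=(x^\top z)^t$. Since $\int p_z(x)^2d\sigma(z)=m_t\le Cs^d$, Lemma 4 gives
$$\int_{\mathbb S}\int_B\int_J\Delta_{p_z}^2\,da\,db\,d\sigma(z)\le Cs^d\mathcal E^2.\tag{7}$$
Fix $(b,a)$ and a point $z_0\in Y=Y(b,a)$. Let $I^+=(a-h,a+2h)\subset J$. We claim that there is $z_1$ with $\angle(z_1,z_0)\le s\log(2M)$ such that
$$\int_{I^+}\Delta_{p_z}(b,y)^2dy\ge ch\qquad\text{whenever }\angle(z,z_1)\le s.\tag{8}$$

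**Choice of $z_1$.** Let $q(z)$ count the points of $Y$ at angle at most $s$ from $z$. Choose $z_1$ to maximize the upper semicontinuous function $q(z)e^{-\angle(z,z_0)/s}$, and write $q_1=q(z_1)$. Comparison with $z_0$ gives $q_1\ge1$ and $\angle(z_1,z_0)\le s\log(2M)$. Comparison with any $z'$ gives $q(z')\le q_1e^{\angle(z',z_1)/s}$.

Let $\angle(z,z_1)\le s$. Call the $q_1$ points counted by $q(z_1)$ *marked*. Each satisfies
$$p_z(x)\ge\cos^t(2s)\ge(1-2/t)^t\ge1/16 .$$
The shell $js\le\angle(x,z)<(j+1)s$ is covered by $C(j+1)^d$ balls of radius $s$ centered in it. On this shell, $p_z\le e^{-j^2/2}$. Therefore
$$2\sum_{x\in Y}p_z(x)\le Cq_1\sum_{j\ge0}(j+1)^de^{j+2-j^2/2}\le Kq_1\tag{9}$$
for a constant $K=K(D)\ge1$.

**Separating the jumps.** Write $\Delta:=\Delta_{p_z}(b,\cdot)=\Gamma-Q$, where
$$\Gamma(y)=\int p_z\operatorname{sign}(y-x^\top b)\,d\mu,\qquad Q(y)=P_{p_z}(b,y)+\lambda\int p_z\operatorname{sign}(y-x^\top b)\,d\sigma .$$
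The function $\Gamma$ is nondecreasing. By (9), it increases by at most $Kq_1$ on $(a,a+h)$. Each marked point contributes a jump of at least $1/8$.

We have $\|P_{p_z}(b,\cdot)\|_{L^2(J)}\le CM$. A polynomial of degree at most $t$ on $J$ satisfies Nikolskii's inequality $\|P\|_\infty\le Ct\|P\|_2$ and Markov's inequality $\|P'\|_\infty\le Ct^2\|P\|_\infty$. So the first term of $Q$ has second derivative $O(t^5M)$.

The derivative of the second term is $2\lambda$ times the density of $x^\top b$ at $y$, times the mean of $p_z$ on the slice $x^\top b=y$. Since $p_z$ is $t$-Lipschitz and $|y|\le\|b\|/4$, that term has second derivative $O(tM)$.

Now $t^5Mh^2=O(M^{-1/4})$. Thus, with $\alpha=Q'(a)$,
$$|Q(y+\ell)-Q(y)-\alpha\ell|\le1/32\qquad(y,\ y+\ell\in I^+).$$

**Two cases.** Suppose $|\alpha|h\ge4Kq_1$, and take $\ell=h/2$. For every $y\in(a,a+h/2)$,
$$|\Delta(y+\ell)-\Delta(y)|\ge2Kq_1-Kq_1-1/32\ge1/2 .$$

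Otherwise take $\ell=h/(128Kq_1)$, so that $|Q(y+\ell)-Q(y)|\le1/16$. Let $j(y)$ count the marked points with $x^\top b\in(y,y+\ell)$. If $j(y)\ge1$, then $\Delta(y+\ell)-\Delta(y)\ge j(y)/16$. Moreover $\int j^2\ge\int j=q_1\ell=h/(128K)$.

In both cases,
$$ch\le\int_{a-h}^{a+h}(\Delta(y+\ell)-\Delta(y))^2dy\le4\int_{I^+}\Delta^2,$$
which proves (8).

Apply the claim to each of $\kappa(b,a)$ separated points $z_0$. Since $2s(1+\log(2M))<M^{-1/50}$, the resulting sets $\{z:\angle(z,z_1)\le s\}$ are disjoint. Each has measure at least $cs^d$. Hence
$$\kappa(b,a)\,s^dh\le C\int_{\mathbb S}\int_{a-h}^{a+2h}\Delta_{p_z}(b,y)^2\,dy\,d\sigma(z).$$
Integrating over $(b,a)$ and using (7) gives $s^dh\,\mathbb E\kappa\le Cs^dh\,\mathcal E^2$. ∎

#### 3.2.3 Proof of Lemma 3

Let $k=\lfloor c_0\log M\rfloor$, where $c_0\in(0,1)$ will be chosen at the end. The constants $C$ below do not depend on $c_0$. Put $q=\binom{k+D-2}{D-2}$. It suffices to refute $\mathbb E\kappa\le q/20$, so assume this inequality.

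Apply Lemma 4 to the entries of $x^{\otimes k}(x^{\otimes k})^\top$, whose squares sum to one on $\mathbb S$. We obtain matrix functions $\mathbf S=\mathbf P+\boldsymbol\Delta$ with $\int_B\int_J\|\boldsymbol\Delta\|_F^2\le CM^{1/4}$. Also $\mathbb E|Y|\le CMh$. By Markov's inequality, at least half of all $(b,a)$ satisfy
$$\kappa\le q/2,\qquad|Y|\le CMh,\qquad\|\boldsymbol\Delta(b,a+h)-\boldsymbol\Delta(b,a)\|_F\le CM^{1/8}.\tag{10}$$
Fix $b$ for which (10) holds on a set $\mathcal A\subset(-r,r)$ of measure at least $r$. Remove the finitely many $a$ for which an atom of $\mu$ lies on the boundary of the slab.

**The moment matrix of a slab.** Let $V$ be the space of symmetric $k$-tensors over $b^\perp$, which has dimension $q$. The projection of $x^{\otimes k}$ onto $V$ is $v_x=(x')^{\otimes k}$, where $x'$ is the projection of $x$ onto $b^\perp$. Let $\Sigma$ be the mean of $v_yv_y^\top$ over unit vectors $y\in b^\perp$, viewed as an operator on $V$. Then
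$$d^{-k}I\preceq\Sigma\preceq I.\tag{11}$$
For the lower bound, let $T\in V$ have norm one and let $\xi$ be standard Gaussian in $b^\perp$. The degree-$k$ Hermite component of $\langle T,\xi^{\otimes k}\rangle$ has second moment $k!$. The mean of $\|\xi\|^{2k}$ is $d(d+2)\cdots(d+2k-2)\le d^kk!$. Independence of $\|\xi\|$ and $\xi/\|\xi\|$ gives (11).

Under $\sigma$, the variable $x^\top b$ has density $w(1-a^2/\|b\|^2)^{(D-3)/2}$, with $w\asymp1$. On the slice $x^\top b=a$, the vector $x'$ has uniform direction and squared norm $1-a^2/\|b\|^2$. Furthermore,
$$\mathbf S(b,a+h)-\mathbf S(b,a)=2\int_{a<x^\top b<a+h}x^{\otimes k}(x^{\otimes k})^\top d\nu .$$
Compress this identity to $V$ and divide by $2\lambda wh\asymp M^{1/4}$. For $a\in\mathcal A$ we obtain, in operator norm,
$$\frac1{\lambda wh}\sum_{x\in Y(b,a)}v_xv_x^\top=W(a)+O(kh+M^{-1/8}),\tag{12}$$
where
$$W(a)=(1-a^2/\|b\|^2)^{\ell/2}\,\Sigma+\widetilde{\mathbf P}(a),\qquad\ell=2k+D-3 .$$
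Here $\widetilde{\mathbf P}$ is a matrix polynomial of degree at most $2k-2$, which is less than $\ell$.

**An upper bound on the determinant.** By (10) and (12), $\|W(a)\|\le C$ on $\mathcal A$. Every $x\in Y$ is within angle $M^{-1/50}$ of a point $z$ of a maximal separated subset. For such a pair, $\|v_xv_x^\top-v_zv_z^\top\|\le2kM^{-1/50}$. Hence $W(a)$ is within $M^{-1/60}$ of an operator of rank at most $q/2$. At least half its singular values are then at most $M^{-1/60}$, so
$$\log|\det W(a)|\le Cq-\frac q{120}\log M\qquad(a\in\mathcal A).\tag{13}$$

**A lower bound on the determinant.** Substitute $a=\|b\|\sin\theta$, with $|\theta|<\pi/2$. Then
$$e^{i\ell\theta}W=e^{i\ell\theta}\big(\cos^\ell\theta\;\Sigma+\widetilde{\mathbf P}(\|b\|\sin\theta)\big)$$
is a matrix polynomial in $e^{i\theta}$ of degree $2\ell$. Its leading coefficient is $2^{-\ell}\Sigma$, whatever $\widetilde{\mathbf P}$ may be. Thus, for some $\zeta_j\in\mathbb C$,
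$$|\det W|=2^{-\ell q}\det\Sigma\prod_{j=1}^{2\ell q}|e^{i\theta}-\zeta_j| .$$
The set $\Theta$ corresponding to $\mathcal A$ has measure at least $r/2$. The negative part of $\log|e^{i\theta}-\zeta|$ has bounded integral over the circle, uniformly in $\zeta\in\mathbb C$. Together with (11), this gives
$$\frac1{|\Theta|}\int_\Theta\log|\det W|\,d\theta\ge-Ckq .$$
Comparison with (13) yields $\log M\le Ck\le Cc_0\log M$. This is false for small $c_0$. Lemma 3, and hence Theorem 2, follows. ∎

### 3.3 Proofs for Section 2.4

**Proof of Theorem 3.** Let $R_0$ denote $(\log M)^{(D-2)/2}$ for the cap and $M^\gamma$ for the sphere.

For the upper bounds, use the outliers of Theorem 1 or Proposition 1(ii). Lemma 4 of Zhu et al. (2018) states that independent uniform inliers satisfy
$$\mathbb P\big[c_{\mathcal X,\min}<c_d-(2+t/2)/\sqrt N\big]\le2e^{-t^2/2}\qquad(t>0).$$
For $N\ge CR_0$, we therefore have
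$$\mathbb P[c_{\mathcal X,\min}<c_d/2]\le2e^{-cN},\qquad\mathbb P[\Lambda(n)\ge c_dN/\pi]\le e^{-cN/R_0}.$$
Lemma 1 gives (2) for these $N$, with $R$ a large multiple of $R_0$. For smaller $N$, the right side of (2) then exceeds one.

For the lower bounds, note that $n$ is almost surely orthogonal to no outlier. By Lemma 1, the failure probability is at least $\mathbb P[\|g(n)\|>N]$, however the inliers are chosen. Either of the two tail bounds then implies
$$\mathbb E\|g(n)\|^2\le\sum_{N\ge0}(2N+1)\,\mathbb P[\|g(n)\|>N]\le C(1+R^2).$$
Conditionally on the outliers, Theorem 2 or Proposition 1(i) bounds the left side below by $cR_0^2$. Hence $R\ge cR_0$. ∎

**Proof of Corollary 1.** Choose $\epsilon$ with $\sigma\{|n_D|<\epsilon\}\le\delta/2$. Apply a uniformly random rotation to the outliers of Theorem 1. Relative to them, any fixed normal is uniform on $\mathbb S$. Up to sign, it lies in $\Omega_\epsilon$ with probability at least $1-\delta/2$, and is then uniform there. The failure probability is at most $\delta/2+6e^{-N/R}$, with $R\le C(\log M)^{(D-2)/2}$. This is at most $\delta$ under the stated condition. ∎

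## 4 Conclusions

We determined the best guarantee of the form (2) over all outlier models in fixed dimension. Covering the whole sphere of normals allows only a polynomial improvement on the square law. Excluding an arbitrarily thin band raises the tolerance to $\exp(\Theta(N^{2/(D-2)}))$.

Two questions remain open. For simultaneous recovery of every normal in a cap, our bounds on the number of inliers differ by a factor $\sqrt{\log M}$. Also, our lower bounds are mean-square bounds, so they do not exclude smaller $N$ at a single fixed failure probability. Our success guarantees concern global minimizers rather than a particular algorithm, and we have not tracked the dependence of the constants on $D$ or $\epsilon$.

## Appendix A. Proof of Proposition 1

### A.1 The Lower Bound

For unit $x,y$ with $x^\top y=s$, the standard Gaussian identities give
$$\int\operatorname{sign}(x^\top b)\operatorname{sign}(y^\top b)\,d\sigma=\tfrac2\pi\arcsin s,\qquad\int|x^\top b||y^\top b|\,d\sigma=\tfrac2{\pi D}\big(\sqrt{1-s^2}+s\arcsin s\big).$$
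Therefore $\int\|g\|^2d\sigma=\sum_{i,j}K(o_i^\top o_j)$, where
$$K(s)=\tfrac2\pi\Big[(1-\tfrac1D)\,s\arcsin s-\tfrac1D\sqrt{1-s^2}\Big]=a_0+\sum_{k\ge1}a_ks^{2k}.$$
The series converges absolutely on $[-1,1]$, and $a_k\ge ck^{-3/2}$ for $k\ge1$. Since $\int y\operatorname{sign}(y^\top b)\,d\sigma(y)=c_Db$, the function $K(x^\top y)$ has mean zero in $y$. Hence
$$\int\|g\|^2d\sigma=\sum_{k\ge1}a_k\Big[\sum_{i,j}(o_i^\top o_j)^{2k}-M^2m_k\Big].$$
Each bracket equals $\|\sum_jo_j^{\otimes2k}-M\int x^{\otimes2k}d\sigma\|^2$, so it is nonnegative. It is also at least $M-M^2m_k$, which exceeds $M/2$ for $k\ge CM^{2/d}$. Summing over these $k$ gives $cM^{1-1/d}=cM^{2\gamma}$. ∎

### A.2 The Upper Bound

We use two known results.

- *Covering* (Matoušek, 1996, Lemma 6). Given $m$ points $x_j\in\mathbb S$ and $0<\delta<1$, there are at most $C\delta^{-d}$ sign patterns $(\operatorname{sign}(x_j^\top b))_j$ such that every such pattern differs from one of them in at most $\delta m$ places.
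- *Partial coloring* (Lovett and Meka, 2015). Let $\chi_0\in[-1,1]^m$, let $v_i\in\mathbb R^m$, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le m/16$. Then some $\chi\in[-1,1]^m$ has at least half its entries equal to $\pm1$ and satisfies $|v_i^\top(\chi-\chi_0)|\le\lambda_i\|v_i\|$ for every $i$.

It suffices to treat $b$ orthogonal to none of the points. Any other sign pattern is the average of the patterns of two arbitrarily close generic vectors.

Take coverings with $\delta=2^{-k}$, up to the first $k$ with $2^k>m$, and chain them down to a level $k_0$. Every pattern is then a level-$k_0$ pattern plus one link for each $k>k_0$. There are at most $C2^{kd}$ links at level $k$, each of norm at most $C\sqrt{m2^{-k}}$. Multiply these patterns and links entrywise by each of the $D$ rows of $[x_1\cdots x_m]$.

Assign $\lambda_i=0$ to the level-$k_0$ vectors and to the all-ones vector. Assign $\lambda_i=4\sqrt{D(k-k_0)}$ at each level $k>k_0$. Then $\sum_ie^{-\lambda_i^2/16}\le C2^{k_0d}$. For $m\ge C$, we can therefore apply partial coloring with $2^{k_0d}\asymp m$. It preserves the sum of the entries and gives
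$$\sup_b\Big\|\sum_j(\chi-\chi_0)_j\,x_j\operatorname{sign}(x_j^\top b)\Big\|\le C\sum_{k>k_0}\sqrt{(k-k_0)\,m2^{-k}}\le Cm^\gamma .$$

Let $m$ be even. Start from $\chi_0=0$ and repeat on the entries that are still fractional. Round the last $O(1)$ entries so that the total remains zero. The errors form a geometric series. We obtain a split into equal halves whose sums $\sum x\operatorname{sign}(x^\top b)$ differ by at most $Cm^\gamma$ for all $b$.

For a finite $P\subset\mathbb S$, define
$$\operatorname{err}(P)=\sup_{b\in\mathbb S}\Big\|\sum_{x\in P}x\operatorname{sign}(x^\top b)-|P|c_Db\Big\| .$$
By the uniform law of large numbers for Vapnik–Chervonenkis classes, for large $I$ there is a set $P_I$ of $2^IM$ points in general position with $\operatorname{err}(P_I)\le2^I$. Repeated halving gives subsets $P_i$ of size $2^iM$ with
$$\operatorname{err}(P_{i-1})\le\tfrac12\operatorname{err}(P_i)+C(2^iM)^\gamma .$$
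Since $\gamma<1$, we conclude that $\operatorname{err}(P_0)\le CM^\gamma$. The tangential and radial components of this estimate bound $\|g\|$ and $|F-Mc_D|$, and the bound on $\|g\|$ bounds $\Lambda$. ∎
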